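\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\hd}{\mathsf{h}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\arcsinh}{arcsinh}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}

\title{On the Entropy Cost of Matching Moments via Carleman's Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the least entropy $\cH_k(W)$ that a discrete random variable needs
to match the first $k$ moments of a continuous random variable $W$ with
finite moments. Girish, Shamai and Telatar showed that this infimum is zero
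for $k\le3$ and positive for $k\ge4$. We determine it to within one bit for
every $W$ and $k$, and show that it is bounded in $k$ exactly when $W$ is not
determined by its moments. When $W$ is determined by its moments and has finite
differential entropy $\hd(W)$, we prove that
$\cH_{2n}(W)\ge\hd(W)+\log(S_n/2\pi)-o(1)$, where $S_n$ is the partial
Carleman sum of its recurrence coefficients. The constant $2\pi$ is optimal.
Equality holds, for instance, for the Laplace distribution, where
$\cH_k=\log\log k+\log(2e/\pi^2)+o(1)$.
\end{abstract}

\section{Introduction}

Suppose that $X$ is sent over the Gaussian channel $Y=\sqrt{\mathsf{snr}}X+Z$,
and that the link supplying $X$ to the transmitter limits its entropy. The
coefficients in the low-SNR expansion of the mutual information are polynomials
in the moments of $X$ \cite{WV10}. A discrete input can therefore imitate a
continuous input $W$ by sharing its initial moments. This led Girish, Shamai
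and Telatar \cite{GST25} to the \emph{low-entropy moment problem}. For a
continuous (that is, atomless) $W$ with finite moments of all orders, define
\begin{equation}
\cH_k(W)=\inf\big\{H(X):\ X\text{ discrete},\ \E[X^j]=\E[W^j]
\text{ for }1\le j\le k\big\}.
\end{equation}
Their Theorem 2 says that $\cH_3(W)=0<\cH_4(W)$ for every such $W$. They also
show, without a rate, that $\cH_k(W)\to\infty$ for Gaussian $W$, and conclude
that entropy is the resource needed to match moments. We ask how much of it is
needed for an arbitrary target and any number of moments.

Let $G_m$ be the $m$-point Gauss quadrature of $W$, which matches $2m-1$
moments with the fewest possible atoms. We show that, for every $W$ and $n\ge1$,
\[
H(G_{n+1})-\log2\ \le\ \cH_{2n}(W)\ \le\ \cH_{2n+1}(W)\ \le\ H(G_{n+1}).
\]
If $W$ has a density and is \emph{determinate}, meaning that no other
distribution has all of its moments, then $H(G_{n+1})-\cH_{2n}(W)\to0$. No
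smoothness of the density is needed. We also construct a singular $W$ for which
the gap tends to the full bit along a subsequence.

We then turn these results into rates. Let $a_1,a_2,\dots$ be the recurrence
coefficients of the orthonormal polynomials of $W$, and put
\[
S_n=\frac1{a_1}+\dots+\frac1{a_n}.
\]
Carleman's theorem states that $W$ is determinate if $S_n\to\infty$. Our main
lower bound is an entropic form of it: for every determinate $W$ of finite
differential entropy $\hd(W)$,
\begin{equation}\label{eq:main}
\cH_{2n}(W)\ \ge\ \hd(W)+\log\frac{S_n}{2\pi}-o(1).
\end{equation}
Equality holds for every density $e^{-Q}$ with $Q$ locally bounded and
$Q(x)\sim|x|^\alpha$ at infinity, where $\alpha\ge1$. For example, as
$h\to\infty$, an entropy of $h$ nats suffices for
$\exp\big((\frac{\pi^2}{2e}+o(1))e^{h}\big)$ moments of the Laplace
distribution, and for no more. For all symmetric log-concave targets we give a
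formula in terms of the moments that is accurate to eight bits. For
indeterminate targets, a finite entropy suffices for all moments at once.

The rates are in Section~\ref{sec:rates}. The comparison with Gauss quadrature,
on which they rest, is in Section~\ref{sec:moments}. Section~\ref{sec:conc}
describes what remains open.

\subsection{Prior work}

The closest work is \cite{GST25}. Its sequel \cite{GST26} concerns high SNR.
Wu and Verd\'u \cite{WV10} studied Gauss--Hermite quadrature as a channel
input, and Calmon, Polyanskiy and Wu \cite{CPW18} bounded the gap to Gaussian
capacity at large input entropy. To our knowledge, the growth of $\cH_k(W)$
for general $W$ has not been determined before.

Entropy usually enters the moment problem through the \emph{maximum
differential} entropy of a solution \cite{STN24}. Berg \cite{Ber26} used a
growth theorem of M.~Riesz to show that every indeterminate problem has
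solutions of finite differential entropy. Proposition~\ref{prop:det} applies
the same device to discrete entropy. Explicit discrete solutions of the
lognormal problem are due to Chihara and Leipnik \cite{Chi70,Lei82}. The
discrete entropies in \cite{ADMY09} concern a distribution on the degrees of
the orthogonal polynomials, and not the quadrature weights.

Our tools come from the theory of orthogonal polynomials. The
Chebyshev--Markov--Stieltjes inequalities are the classical way to bound a
distribution function from moments \cite{Akh65,Sim08}, and we read them as
statements about a coupling. Inequality \eqref{eq:wronskian} below is
Carleman's argument \cite{Car26}. Truncated Carleman sums were used to bound
distances between distributions by Klebanov and Mkrtchyan \cite{KM86}.
Lemma~\ref{lem:szego} is a version of the majorization technique of Szeg\H{o}
and of Mhaskar and Saff; see \cite{LL01}, which also gives asymptotics of
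Christoffel functions for regular exponential weights. Our sharp constants rely
on the universality theorem of Eichinger, Luki\'c and Simanek \cite{ELS21}.

\subsection{Notation}

Logarithms are natural, so one bit is $\log2$. Throughout, $W$ is continuous
with finite moments, $n\ge1$, and $\|W\|_r=(\E|W|^r)^{1/r}$. The density of $W$,
when it exists, is $f=e^{-Q}$, and $\hd(W)=\E Q(W)$. The orthonormal polynomials
of $W$ are $p_0=1,p_1,\dots$. The numbers $a_k>0$ are defined by letting
$1/(a_1\cdots a_k)$ be the leading coefficient of $p_k$. Thus
\begin{equation}\label{eq:monic}
a_1\cdots a_k=\min\{\|p(W)\|_2:\ p\text{ monic of degree }k\}.
\end{equation}
The polynomials of the second kind are $q_k(z)=\E\frac{p_k(W)-p_k(z)}{W-z}$.
We write
\[
K_n(z,w)=\sum_{k=0}^np_k(z)\overline{p_k(w)},\quad K_n(z)=K_n(z,z)\ge1,\quad
\lambda_n=\frac1{K_n},\quad L_n=\E\log K_n(W).
\]

\section{Asymptotic Characterizations of $\cH_k$}\label{sec:rates}

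This section describes the growth of $\cH_k(W)$ through
\begin{enumerate}
\item[(i)] a criterion for boundedness (Proposition~\ref{prop:det}),
\item[(ii)] a general lower bound (Theorem~\ref{thm:carleman}), and
\item[(iii)] matching upper bounds for two classes of targets
(Theorems~\ref{thm:logconcave} and~\ref{thm:exact}).
\end{enumerate}
The common ingredient is Theorem~\ref{thm:gauss}, which compares $\cH_{2n}(W)$
with $L_n$. That theorem and Facts~\ref{fact:cms}--\ref{fact:els} are in
Section~\ref{sec:moments}, which uses nothing from the present section.

\subsection{Bounded entropy and determinacy}

The argument that \cite{GST25} gives for $\cH_k\to\infty$ in the Gaussian case
applies to every determinate target. The conclusion fails for every other one.

\begin{proposition}\label{prop:det}
We have $\sup_k\cH_k(W)<\infty$ if and only if $W$ is indeterminate. In that
case a discrete random variable of entropy $\sup_k\cH_k(W)$ matches all moments
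of $W$.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:gauss}(i), $\cH_k(W)$ is bounded if and only if $L_n$ is.
If $W$ is determinate, Fact~\ref{fact:weyl}(ii) and monotone convergence give
$L_n\to\infty$. Otherwise the same fact gives $L_n\le\log C+\E|W|$.

In the bounded case, choose $X_k$ matching $k$ moments with
$H(X_k)\le\cH_k(W)+1/k$. Each fixed moment of $X_k$ is eventually constant. So a
subsequence converges weakly to some $X$, which has all the moments of $W$ by
uniform integrability. Now $H(X)$ is the supremum of the entropies of finite
partitions into intervals whose endpoints are not atoms of $X$, and each of
these passes to the limit. Hence $H(X)\le\sup_k\cH_k(W)$, and in particular $X$
is discrete. The reverse inequality holds by definition.
\end{proof}

\subsection{A lower bound via Carleman's sum}

\begin{theorem}\label{thm:carleman}
Let $W$ have a density with $\hd(W)$ finite. Then, for every $n$,
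\[
\cH_{2n}(W)\ge\hd(W)+\log\frac{S_n}{8\pi e}.
\]
If $W$ is also determinate, then \eqref{eq:main} holds as $n\to\infty$.
\end{theorem}

\begin{proof}
The classical identity $p_{k-1}q_k-p_kq_{k-1}=1/a_k$ is unchanged when each
$q_j$ is replaced by $q_j+cp_j$. Summing over $k$ and applying the
Cauchy--Schwarz inequality gives, for all complex $z$ and $c$,
\begin{equation}\label{eq:wronskian}
S_n^2\le4K_n(z)\sum_{k=0}^n|q_k(z)+cp_k(z)|^2.
\end{equation}
Let $z=x+\iu y$ with $y>0$, and put $f_y(x)=\frac1\pi\im\E[(W-z)^{-1}]$. This is
a probability density in $x$, being a mixture of Cauchy densities. With
$c=\E[(W-z)^{-1}]$ we have $q_k(z)+cp_k(z)=\E[p_k(W)/(W-z)]$. By Bessel's
inequality, the sum in \eqref{eq:wronskian} is then at most
$\E|W-z|^{-2}=\pi f_y(x)/y$. If $X$ matches $2n$ moments,
Fact~\ref{fact:weyl}(i) now yields
\[
\frac{\Pr\{X=x\}}y\le\im\E\frac1{X-z}\le\pi f_y(x)+\frac1{yK_n(z)}
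\le\pi f_y(x)\Big(1+\frac4{y^2S_n^2}\Big).
\]
Take $y=2/S_n$. By Fact~\ref{fact:cms}(i), $\lambda_n(x)\le4\pi f_y(x)/S_n$ for
all but finitely many $x$. Therefore $\int\lambda_n(x)\dd x\le4\pi/S_n$.

Set $Y_n=f(W)K_n(W)/S_n$. Then
\[
\E[1/Y_n]\le4\pi,\qquad L_n=\hd(W)+\log S_n+\E\log Y_n.
\]
Jensen's inequality gives $\E\log Y_n\ge-\log4\pi$, and
Theorem~\ref{thm:gauss}(i) gives the first claim.

Suppose that $W$ is determinate. Applying \eqref{eq:wronskian} at $z=W$, with
$c$ as in Fact~\ref{fact:els}(iii), gives $\liminf Y_n\ge1/(2\pi)$ almost
surely. The negative parts of $\log Y_n$ are uniformly integrable because
$\E[1/Y_n]\le4\pi$. By Fatou's lemma, $\liminf\E\log Y_n\ge-\log2\pi$. Now
\eqref{eq:main} follows from Theorem~\ref{thm:gauss}(ii).
\end{proof}

\subsection{Symmetric log-concave targets}

For this class, Carleman's sum in its familiar moment form gives the answer,
uniformly in the target and in the number of moments.

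\begin{theorem}\label{thm:logconcave}
If $W$ has an even log-concave density, then for every $n$,
\[
\Big|\cH_{2n}(W)-\log\sum_{k=1}^n\frac{\|W\|_2}{\|W\|_{2k}}\Big|\le8\log2.
\]
\end{theorem}

Both of our upper bounds use the following estimate. For $0<y\le A$, let $\Xi$
have density
\[
\omega(t)=\frac{y\sqrt{A^2+y^2}}{\pi(t^2+y^2)\sqrt{A^2-t^2}},\qquad|t|<A.
\]

\begin{lemma}\label{lem:szego}
We have $\Pr\{|\Xi|\ge t\}\le2y/(\pi t)$ for $t>0$. If $W$ has density $e^{-Q}$
with $Q$ bounded on $(x-A,x+A)$, then
\[
\log K_n(x+\iu y)\le\log\frac1y+\frac{2ny}A+\E Q(x+\Xi).
\]
\end{lemma}

\begin{proof}
Let $r=y/\sqrt{A^2+y^2}$. A change of variables shows that
$\Xi/\sqrt{A^2-\Xi^2}=r\chi$ with $\chi$ standard Cauchy. Thus
$|\Xi|\le y|\chi|$, which gives the tail bound. Using $t^2+y^2\ge y^2$ and
$\E\log\sqrt{1+r^2\chi^2}=\log(1+r)$, we also get
\[
\E\log\omega(\Xi)\le\log\frac{\sqrt{A^2+y^2}\,(1+r)}{\pi yA}
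\le\log\frac{1+\sqrt2}{\pi y}\le\log\frac1y.
\]
Let $p$ have degree at most $n$, with $\E|p(W)|^2=1$. The function
$P(\zeta)=\zeta^np\big(x+\frac A2(\zeta+\zeta^{-1})\big)$ is a polynomial. Put
$\zeta_0=-\iu e^{-\arcsinh(y/A)}$, so that
$\frac A2(\zeta_0+\zeta_0^{-1})=\iu y$ and $|\zeta_0|\ge e^{-y/A}$. The map
$e^{\iu\theta}\mapsto A\cos\theta$ carries the Poisson measure of the unit disc
at $\zeta_0$ to $\omega$. Since $\log|P|$ is subharmonic,
\[
\log|p(x+\iu y)|^2\le\frac{2ny}A+\E\log|p(x+\Xi)|^2.
\]
By Jensen's inequality,
$\E\log\big(|p(x+\Xi)|^2f(x+\Xi)/\omega(\Xi)\big)\le0$. So the last expectation
in the display is at most $\E\log\omega(\Xi)+\E Q(x+\Xi)$. Maximizing over $p$
and using Fact~\ref{fact:cms}(i) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:logconcave}]
Scale $W$ to have unit variance, and let $M_n\ge1$ denote the sum in the
statement. An even log-concave density of unit variance satisfies
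$1/\sqrt{12}\le f(0)\le1/\sqrt2$ \cite{Hen80}.

\emph{Lower bound.} We have $\hd(W)\ge-\log f(0)>0$. By \eqref{eq:monic},
$(a_1\cdots a_k)^{1/k}\le\|W\|_{2k}$. Carleman's inequality for geometric means
then gives
\[
M_n\le\sum_{k=1}^n(a_1\cdots a_k)^{-1/k}\le eS_n.
\]
Since $8\pi e^2<256$, Theorem~\ref{thm:carleman} yields
$\cH_{2n}(W)\ge\log(M_n/256)$.

\emph{Upper bound.} Let $Q_0=Q-Q(0)$ and $r_k=\sup\{t\ge0:Q_0(t)\le k\}$. By
convexity, $Q_0(t)\le kt/r_k$ for $0\le t<r_k$, and $Q_0(t)\ge kt/r_k$ for
$t>r_k$. The first inequality and $\int f=1$ give
$2f(0)r_k/k\le(1-e^{-1})^{-1}\le2$. The second, with $(2k)!\le2k^{2k}$, gives
\[
\E W^{2k}\le r_k^{2k}+2f(0)\,(2k)!\,(r_k/k)^{2k+1}\le5r_k^{2k}.
\]
So the increasing sequence $t_k=\|W\|_{2k}/3$ satisfies $t_k\le r_k$. It follows
that
\[
Q_0(t)\le1+\#\{k\le n:\ t_k\le|t|\}\qquad\text{for }|t|<t_n.
\]
Apply Lemma~\ref{lem:szego} with $x=0$ and $A=t_n$, noting that $n/A\le3M_n$.
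For $1\le y\le A$ we obtain
\begin{equation}\label{eq:Kiy}
\log K_n(\iu y)\le6yM_n+\log\sqrt{12}+1+\frac6\pi yM_n\le(15\log2)\,yM_n.
\end{equation}

Let $n$ be even, and let $N(y)$ count the atoms $x_i$ of $G_{n+1}$ in $[-y,y]$.
By symmetry $p_{n+1}(0)=0$. The Christoffel--Darboux formula shows that
$K_n(z,0)$ is a multiple of $p_{n+1}(z)/z$, so
$K_n(z,0)=K_n(0)\prod_{x_i\ne0}(1-z/x_i)$. By Cauchy--Schwarz,
\[
K_n(\iu y)\ge\frac{|K_n(\iu y,0)|^2}{K_n(0)}
\ge\prod_{x_i\ne0}\Big(1+\frac{y^2}{x_i^2}\Big)\ge2^{N(y)-1}.
\]
With \eqref{eq:Kiy}, this gives $N(y)\le16yM_n$ for $1\le y\le A$. The same
bound holds for $y\ge\max(1,A)$, where $N(y)\le n+1\le3yM_n+1$.

The positive integer $\Lambda=\lfloor|G_{n+1}|\rfloor+1$ has mean at most $2$,
so $H(\Lambda)\le\log4$ by comparison with the geometric distribution. Hence
\[
\cH_{2n}(W)\le H(G_{n+1})\le H(\Lambda)+\E\log N(\Lambda)\le\log(128M_n).
\]
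For odd $n$, use $\cH_{2n}\le\cH_{2n+2}$ and $M_{n+1}\le2M_n$.
\end{proof}

\subsection{Exact asymptotics}

The next theorem shows that the constant in \eqref{eq:main} cannot be improved.
The density need not be symmetric or continuous.

\begin{theorem}\label{thm:exact}
Let $\alpha\ge1$, and let $W$ have density $e^{-Q}$, where $Q$ is locally
bounded and $Q(x)/|x|^\alpha\to1$ as $|x|\to\infty$. Put
\[
\beta=\frac{\sqrt\pi\,\Gamma(\alpha/2)}{\Gamma((\alpha+1)/2)},\qquad
T_n=2\sum_{k=1}^n(\beta k)^{-1/\alpha}.
\]
Then $S_n/T_n\to1$ and $\cH_{2n}(W)=\hd(W)+\log(T_n/2\pi)+o(1)$.
\end{theorem}

Odd orders follow by monotonicity, since $T_{n+1}/T_n\to1$. For the Laplace
density $\frac12e^{-|x|}$ we have $\beta=\pi$ and $\hd(W)=\log2e$, so
\[
\cH_k(W)=\log\log k+\log\frac{2e}{\pi^2}+o(1).
\]
For $\alpha>1$ the leading term is $(1-1/\alpha)\log k$.

\begin{proof}
Here $\hd(W)$ is finite, and $W$ is determinate because it has an exponential
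moment. Below, $\epsilon>0$ is arbitrary, and $C_\epsilon$ denotes constants
depending only on $\epsilon$ and $Q$.

\emph{Lower bound.} Put $\bar a_k=\frac12(\beta k)^{1/\alpha}$, and let
$W_\alpha$ have density proportional to $e^{-|x|^\alpha}$. Lubinsky, Mhaskar and
Saff \cite{LMS88} proved Freud's conjecture that the recurrence coefficients of
$W_\alpha$ are asymptotic to $\bar a_k$. Since $f$ is at most $C_\epsilon$ times
the density of $e^\epsilon W_\alpha$, formula \eqref{eq:monic} gives
\[
\sum_{j=1}^k\log(a_j/\bar a_j)\le2\epsilon k+C_\epsilon\qquad\text{for all }k.
\]
Now $1/a_j\ge(1-\log(a_j/\bar a_j))/\bar a_j$, and $1/\bar a_j$ is decreasing.
Summation by parts gives $S_n\ge(1-2\epsilon)T_n-C_\epsilon$. As
$T_n\to\infty$, we obtain $\liminf S_n/T_n\ge1$.

In view of Theorem~\ref{thm:carleman} and Theorem~\ref{thm:gauss}(ii), both
claims follow once we show that
\begin{equation}\label{eq:goal}
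\limsup_n\E\log\tilde Y_n\le-\log2\pi,\qquad\text{where }
\tilde Y_n=f(W)K_n(W)/T_n.
\end{equation}

\emph{Upper bound.} Fix $s>0$, and take $A=(\beta n)^{1/\alpha}$ and $y=s/T_n$
in Lemma~\ref{lem:szego}. If $\alpha>1$, then
$T_n\sim\frac\alpha{\alpha-1}\frac{2n}A$. Since
$\int_0^1u^{\alpha-2}(1-u^2)^{-1/2}\dd u=\pi/((\alpha-1)\beta)$, we have
\[
\E|\Xi|^\alpha\le\frac{2y\sqrt{A^2+y^2}}\pi\int_0^A
\frac{t^{\alpha-2}\dd t}{\sqrt{A^2-t^2}}\sim\frac{2ny}{(\alpha-1)A}.
\]
If $\alpha=1$, then $T_n\sim\frac2\pi\log n$, $2ny/A\to0$, and
$\E|\Xi|=\frac{2y}\pi\arcsinh(A/y)\to s$. In both cases,
\[
2ny/A+\E|\Xi|^\alpha\le s+o(1).
\]
The hypothesis on $Q$ gives
$Q(x+t)\le C_\epsilon(1+|x|^\alpha)+(1+\epsilon)|t|^\alpha$. Hence, for
$n\ge n_0(s,\epsilon)$ and all real $x$,
\begin{equation}\label{eq:type}
\frac{K_n(x+\iu s/T_n)}{T_n}\le
\frac1s\exp\big(C_\epsilon(1+|x|^\alpha)+(1+2\epsilon)s\big).
\end{equation}
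Each $p_k$ has only real zeros, so $K_n(x)\le K_n(x+\iu y)$. Also $f$ is
bounded. Taking $s=\epsilon=1$ shows that, for large $n$, $\log\tilde Y_n$ is
at most a fixed multiple of the integrable variable $1+|W|^\alpha$. By the
reverse Fatou lemma, it suffices to prove that
$\gamma=\limsup\tilde Y_n\le1/(2\pi)$ almost surely.

Fix a value $\xi$ of $W$ at which Fact~\ref{fact:els} applies. We know that
$\gamma<\infty$, and may assume that $\gamma>0$. Along a subsequence with
$\tilde Y_n\to\gamma$, Fact~\ref{fact:els}(i) shows that the left side of
\eqref{eq:type} at $x=\xi$ tends to $\sinh(2\pi\gamma s)/(2\pi sf(\xi))$. Thus
$\sinh(2\pi\gamma s)e^{-(1+2\epsilon)s}$ is bounded over all $s>0$. This forces
$2\pi\gamma\le1+2\epsilon$, and \eqref{eq:goal} follows.
\end{proof}

\section{The Moment Problem}\label{sec:moments}

We first collect the results that we use. Let $x_1<\dots<x_{n+1}$ be the zeros
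of $p_{n+1}$. The Gauss quadrature $G_{n+1}$ takes the value $x_i$ with
probability $w_i=\lambda_n(x_i)$, and it matches $2n+1$ moments of $W$. Put
$u_i=w_1+\dots+w_i$, with $u_0=0$. In the first two facts, $X$ and $X'$ are any
random variables that match the first $2n$ moments of $W$.

\begin{fact}[{\cite[Ch.~2]{Akh65}, \cite[\S\S6,7,9]{Sim08}}]\label{fact:cms}
The following hold for complex $z$ and real $x$.
\begin{enumerate}
\item[(i)] $K_n(z)$ is the maximum of $|p(z)|^2$ over polynomials of degree at
most $n$ with $\E|p(W)|^2=1$. We have $\Pr\{X=x\}\le\lambda_n(x)$, and some $X$
attains equality if $p_n(x)\ne0$.
\item[(ii)] $|\Pr\{X\le x\}-\Pr\{X'\le x\}|\le\lambda_n(x)$.
\item[(iii)] $u_{i-1}\le\Pr\{X<x_i\}\le\Pr\{X\le x_i\}\le u_i$ for
$1\le i\le n+1$.
\end{enumerate}
\end{fact}

Parts (ii) and (iii) are the Chebyshev--Markov--Stieltjes inequalities. The next
fact contains the diameter of the Weyl disc and the growth theorem of M.~Riesz.

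\begin{fact}[{\cite[Chs.~1,2]{Akh65}}]\label{fact:weyl}
\leavevmode
\begin{enumerate}
\item[(i)] If $\im z=y>0$, then
$|\E[(X-z)^{-1}]-\E[(X'-z)^{-1}]|\le1/(yK_n(z))$.
\item[(ii)] If the continuous variable $W$ is determinate, then
$K_n(x)\to\infty$ for every real $x$. If it is indeterminate, there is a
constant $C$ with $K_n(x)\le Ce^{|x|}$ for all $n$ and all real $x$.
\end{enumerate}
\end{fact}

\begin{fact}[{\cite[Theorems 1.2 and 1.5, Corollary 1.3]{ELS21}}]\label{fact:els}
Let $W$ be determinate with density $f$. For almost every $\xi$ with
$f(\xi)>0$, the following hold as $n\to\infty$, with $\tau_n=f(\xi)K_n(\xi)$.
\begin{enumerate}
\item[(i)] Locally uniformly in $(v,t)\in\R^2$,
\[
\frac{K_n(\xi+(v+\iu t)/\tau_n)}{K_n(\xi)}\to\frac{\sinh2\pi t}{2\pi t},
\]
where the limit is $1$ at $t=0$.
\item[(ii)] Label the zeros of $p_{n+1}$ as
$\dots<\xi_{-1}<\xi\le\xi_0<\dots$. Then $\tau_n(\xi_{j+1}-\xi_j)\to1$ for each
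fixed $j$.
\item[(iii)] For some real $c=c(\xi)$,
\[
\frac1{K_n(\xi)}\sum_{k=0}^n\big(q_k(\xi)+cp_k(\xi)\big)^2\to\pi^2f(\xi)^2.
\]
\end{enumerate}
\end{fact}

Part (iii) is equation (1.15) of \cite{ELS21} evaluated on the vector $(c,1)$,
where $c+\iu\pi f(\xi)$ is the boundary value of $\E[(W-z)^{-1}]$ at $\xi$.

\subsection{Near-optimality of Gauss quadrature}

A competitor to Gauss quadrature may use any number of atoms. The following
theorem limits the entropy that this freedom can save.

\begin{theorem}\label{thm:gauss}
Let $W$ be continuous with finite moments.
\begin{enumerate}
\item[(i)] For every $n$,
\begin{gather*}
H(G_{n+1})-\log2\le\cH_{2n}(W)\le\cH_{2n+1}(W)\le H(G_{n+1}),\\
L_n-\log2e\le\cH_{2n}(W)\le L_n+\log3.
\end{gather*}
\item[(ii)] If $W$ is determinate and has a density, then
\[
\cH_{2n}(W)=H(G_{n+1})+o(1)=L_n+o(1).
\]
\item[(iii)] There is a bounded, hence determinate, continuous $W$ with
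\[
\limsup_n\big(H(G_{n+1})-\cH_{2n+1}(W)\big)=\log2.
\]
\end{enumerate}
\end{theorem}

Part (iii) shows that the one bit in (i) is optimal even for large $n$, and that
(ii) can fail without a density.

\subsection{Proof of Theorem~\ref{thm:gauss}}

We couple all the variables through their quantiles. Let $U$ be uniform on
$(0,1)$. Realize each $X$, including $W$ and every $G_{n+1}$, as
$\inf\{x:F_X(x)\ge U\}$, where $F_X$ is its distribution function. Almost surely
there is an index $I$ with $u_{I-1}<U<u_I$, and then $G_{n+1}=x_I$. With
$x_0=-\infty$ and $x_{n+2}=\infty$, define
\[
J_n=(x_{I-1},x_{I+1}),\qquad R_n=\sup_{x\in J_n}\frac{\lambda_n(x)}{w_I},\qquad
R_n'=\frac{\lambda_n(W)}{w_I}.
\]

\begin{lemma}\label{lem:coupling}
Let $X$ match $2n$ moments of $W$.
\begin{enumerate}
\item[(a)] $X\in J_n$ almost surely. In particular, $W\in J_n$.
\item[(b)] $R_n\ge1$ and $\E R_n\le3$.
\item[(c)] If $X$ is discrete with mass function $P_X$, then
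$\lambda_n(W)\ge\Theta P_X(X)$ for a random variable $\Theta$ that is uniform on
$(0,\frac12)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that $I=i$. For finite endpoints, Fact~\ref{fact:cms}(iii) gives
$F_X(x_{i-1})\le u_{i-1}<U$ and $F_X(x_{i+1}-)\ge u_i>U$. These imply
$x_{i-1}<X<x_{i+1}$.

(b) Since $x_I\in J_n$, we have $R_n\ge1$. Put $w_0=w_{n+2}=0$. By
Fact~\ref{fact:cms}(iii), every variable matching $2n$ moments gives mass at
most $w_{i-1}+w_i+w_{i+1}$ to $(x_{i-1},x_{i+1})$. By Fact~\ref{fact:cms}(i) and
continuity, this number bounds $\lambda_n$ on that interval. Hence
$\E R_n\le\sum_i(w_{i-1}+w_i+w_{i+1})\le3$.

(c) As $W$ is continuous, $F_W(W)=U$. Fact~\ref{fact:cms}(ii) gives
$\lambda_n(W)\ge|U-F_X(W)|$. Given $X=x$, the variable $U$ is uniform on
$(F_X(x-),F_X(x))$. This interval has length $P_X(x)$ and contains no value of
$F_X$. So $|U-F_X(W)|$ is at least the distance from $U$ to the nearer endpoint,
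which is $P_X(x)$ times a uniform variable on $(0,\frac12)$.
\end{proof}

\paragraph{Proof of (i):}
The bounds $\cH_{2n}\le\cH_{2n+1}\le H(G_{n+1})$ hold by definition. Let $X$ be
discrete and match $2n$ moments. A real number lies in at most two of the
intervals $(x_{i-1},x_{i+1})$. By Lemma~\ref{lem:coupling}(a),
\[
H(G_{n+1})\le H(X)+H(I\mid X)\le H(X)+\log2.
\]
Part (c) of the lemma gives $L_n\le H(X)-\E\log\Theta=H(X)+\log2e$. Finally,
$R_n'\le R_n$, so part (b) and Jensen's inequality give
\begin{equation}\label{eq:gap1}
H(G_{n+1})-L_n=\E\log R_n'\le\log3.
\end{equation}

\paragraph{Proof of (ii):}
Every discrete $X$ matching $2n$ moments satisfies
$P_X(X)\le\lambda_n(X)\le R_nw_I$. Since $R_n$ does not depend on $X$,
\begin{equation}\label{eq:gap2}
0\le H(G_{n+1})-\cH_{2n}(W)\le\E\log R_n.
\end{equation}
By \eqref{eq:gap1} and \eqref{eq:gap2}, it suffices to show that $\log R_n$ and
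$\log R_n'$ tend to zero in mean.

Both sequences are uniformly integrable. Indeed, $R_n\ge1$, $R_n'\le R_n$ and
$\Pr\{R_n>e^t\}\le3e^{-t}$, while Lemma~\ref{lem:coupling}(c) with $X=G_{n+1}$
gives $\Pr\{R_n'<e^{-t}\}\le2e^{-t}$.

Almost surely, Fact~\ref{fact:els} applies at $\xi=W$. The interval $J_n$
contains $\xi$ and exactly one zero of $p_{n+1}$. By Fact~\ref{fact:els}(ii),
its length is $(2+o(1))/\tau_n$. Fact~\ref{fact:els}(i) with $t=0$ then gives
$\lambda_n(x)/\lambda_n(\xi)\to1$ uniformly over $x\in J_n$. As $x_I\in J_n$,
both $R_n$ and $R_n'$ tend to $1$ almost surely. This proves (ii).

\paragraph{Proof of (iii):}
We split each atom of a finite distribution into three, with most of the mass in
the middle. A quadrature with two nodes per cluster must then divide each
cluster evenly, which costs one bit. Three nodes per cluster cost almost nothing.

Gauss quadrature with $r$ nodes is defined for any target with at least $r$
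support points, and its weights depend continuously on the moments. Let $V$ have
$m$ atoms $v_i$ with masses $\pi_i$. Let $B$ be independent of $V$, symmetric
and $\{-1,0,1\}$-valued, with $\Pr\{B\ne0\}=\delta\in(0,1)$. Let $G^\epsilon$ be
the $2m$-point Gauss quadrature of $V+\epsilon B$. We claim that
\begin{equation}\label{eq:split}
H(G^\epsilon)\to H(V)+\log2\qquad\text{as }\epsilon\downarrow0.
\end{equation}

Let $\ell_i$ be the polynomial of degree $m-1$ that equals $1$ at $v_i$ and $0$
at the other atoms. Define a finite measure by
\[
\nu_i^\epsilon(D)=\E\big[\ell_i(G^\epsilon)^4\,
\mathbf1\{(G^\epsilon-v_i)/\epsilon\in D\}\big].
\]
For $0\le r\le3$, its $r$th moment is the expectation of a polynomial in
$G^\epsilon$ of degree at most $4m-1$. We may therefore replace $G^\epsilon$ by
$V+\epsilon B$. Since $\ell_i^4=O(\epsilon^4)$ on the other clusters, this
moment is $\pi_i\E B^r+O(\epsilon)$. For $r=4$ the polynomial is a positive
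multiple of $p_{2m}^2$ plus terms of lower degree, where $p_{2m}$ is the
orthonormal polynomial of $V+\epsilon B$. As $p_{2m}(G^\epsilon)=0$, the same
replacement gives an upper bound, which is $O(1)$.

The measures $\nu_i^\epsilon$ are thus tight, and each limit point has moments
$\pi_i,0,\pi_i\delta,0$ of orders $0,1,2,3$. No such limit is a point mass. So,
for small $\epsilon$, $G^\epsilon$ has at least two atoms within $\sqrt\epsilon$
of each $v_i$. It has $2m$ atoms in all, hence exactly two near each $v_i$.
Every limit point therefore has two atoms, and its vanishing first and third
moments force both masses to be $\pi_i/2$. Since $\ell_i\to1$ at the two atoms
near $v_i$, their probabilities tend to $\pi_i/2$. This proves \eqref{eq:split}.

Now take independent variables $B_j$ as above, with $\delta_j=1/(j+1)$. Put
\[
V_j=\sum_{i\le j}\epsilon_iB_i,\qquad W=\sum_{i\ge1}\epsilon_iB_i,\qquad
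0<\epsilon_{j+1}\le\epsilon_j/4.
\]
Distinct sequences of values of the $B_i$ give distinct sums. So $V_j$ has $3^j$
atoms and $H(V_j)=H(V_{j-1})+H(B_j)$. The variable $W$ is bounded, and it is
continuous because $\prod_j(1-\delta_j)=0$.

Choose the $\epsilon_j$ inductively. With $m=3^{j-1}$, the $3m$-point quadrature
of $V_j$ is $V_j$ itself. By \eqref{eq:split}, for small enough $\epsilon_j$ the
quadratures of $V_j$ satisfy
\[
H(G_{2m})-H(G_{3m})>\log2-H(B_j)-1/j.
\]
By continuity, this strict inequality also holds for the quadratures of $W$,
provided that $\epsilon_{j+1}$ is small enough. We impose this at the next step.
Since $\cH_{4m-1}(W)\le H(G_{3m})$ and $H(B_j)\to0$, the gap at $n=2m-1$ has
lower limit at least $\log2$. Part (i) gives the reverse inequality.
\hfill$\blacksquare$

\section{Discussion and Conclusion}\label{sec:conc}

We determined the entropy needed to match any number of moments of any
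continuous target with finite moments to within one bit, and to within $o(1)$
for determinate targets with a density. The rates have an interpretation in
terms of quantization. A uniform quantizer with a small step $\Delta$ has output
entropy close to $\hd(W)-\log\Delta$. For the targets of
Theorem~\ref{thm:exact}, matching $2n$ moments thus costs asymptotically as much
as quantizing with step $2\pi/S_n$. The tails set this step, and the rest of the
density enters only through $\hd(W)$.

Several questions remain. We do not know whether \eqref{eq:main} holds for every
$n$ without the $o(1)$ term. Theorems~\ref{thm:carleman} and~\ref{thm:exact}
place the best constant for such an inequality between $2\pi$ and $8\pi e$.
Because of their additive constants, our bounds do not identify the exact value
of $\cH_4(W)$, for which \cite{GST25} gives an explicit lower bound when $W$ is
symmetric. It would also be useful to have an analogue of
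Theorem~\ref{thm:logconcave} without symmetry, and a description of the
minimum-entropy solution in Proposition~\ref{prop:det}.

\end{document}
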